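# The Limits of Adaptivity in Machine Teaching: The Case of Minimal-Change Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who watches a version space learner with local preferences can need fewer examples than one who does not. Chen et al. (2018) established this for two hypothesis classes. We determine how far the effect can go, over all classes of $N$ hypotheses, for the learner who changes as few labels as possible at each update. Without feedback, the worst-case teaching cost is exactly $N-2$. With full feedback it is $\Theta(\sqrt N)$. A single observation of the learner brings it to $\Theta(\sqrt{N\log N})$. Our main lower bound shows that no fixed number of observations improves on this order, even on classes that an adaptive teacher handles with a constant number of examples. Finally, our adaptive teacher is a polynomial-time $O(\sqrt N)$-approximation, and approximating the optimal cost within $N^{1/2-\delta}$ is PSPACE-hard.

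## 1 Introduction

In algorithmic machine teaching, a teacher who knows a target hypothesis selects examples that lead a learner to it. Chen, Singla, Mac Aodha, Perona and Yue [3] asked how much the teacher gains from seeing the learner's intermediate hypotheses. They showed that there is no gain when the learner's preferences are independent of her state. For learners who favor small updates, they proved a ratio of $\Omega(|h_0|/\log|h_0|)$ on unions of two rectangles, where $|h_0|$ is the area of the initial hypothesis, and an additive gap on a lattice. They also gave a myopic teacher with a logarithmic approximation guarantee under two structural conditions.

These results suggest three questions. What can feedback guarantee on an *arbitrary* class? How often must the teacher look? What approximation is possible without the structural conditions?

We study these questions for a notion of small update that makes sense on every class: the learner moves to a consistent hypothesis nearest in Hamming distance. The table gives the extreme values over classes of at most $N$ hypotheses.

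| Observations of the learner | Largest teaching cost | Largest ratio to the adaptive optimum |
|---|---|---|
| none | $N-2$ | $(N-2)/2$ |
| any fixed $r\ge1$ | $\Theta(\sqrt{N\log N})$ | $\Theta(\sqrt{N\log N})$ |
| unlimited | $\Theta(\sqrt N)$ | $1$ |

We further show that polylogarithmically many observations are necessary and sufficient to guarantee $O(\sqrt N)$ examples. Unless NP = PSPACE, the best approximation ratio of an efficient teacher has exponent exactly $1/2$.

## 2 Related Work

**Models of version space learners** Goldman and Kearns [7] require the teacher to eliminate every wrong hypothesis. This is a set cover problem, and on the class of singletons with the empty set it costs $N-1$. We work in the local preference model of [3]. Mansouri et al. [9] extended that model and used the Hamming preference on the ten-hypothesis Warmuth class. Their general bounds concern the best preference function for a given class. Here the preference rule is fixed and the class varies.

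**Teaching with and without feedback** Balbach and Zeugmann showed that feedback can be very helpful for learners restricted by a neighborhood relation [1], and studied its effect on randomized learners [2]. Our separation between no feedback and full feedback is an elementary example in the same spirit. Our contributions are the sublinear bounds for all classes, the matching lower bound for limited feedback, and the hardness result.

**Teachers with limited knowledge** Dasgupta et al. [5] and Cicalese et al. [4] consider teachers who do not know the hypothesis class, and [4] obtains better guarantees for learners who move smoothly. There, feedback compensates for the missing knowledge. Our teacher knows everything except how ties are broken, and it can use far fewer examples than the smallest teaching set.

**Techniques** We use three standard tools: greedy rounding of a fractional cover [8], greedy construction of codes [6], and the PSPACE-completeness of deciding quantified Boolean formulas in conjunctive normal form [10].

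## 3 The Teaching Model

We recall the model of [3] and add a limit on the number of observations. Throughout, $\log$ is to base 2.

### 3.1 The Teaching Domain

A teaching problem consists of a finite set $\mathcal X$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and distinct initial and target hypotheses $h_0,h^*\in\mathcal H$. Examples are labeled by $h^*$, so an example is specified by a point $x\in\mathcal X$.

We identify each hypothesis with the set of points on which it differs from $h^*$. This preserves Hamming distances. The target becomes $\emptyset$, and the example $x$ eliminates exactly the hypotheses containing $x$. A hypothesis is *alive* until it is eliminated.

### 3.2 Model of the Learner

After every example, the learner moves from her hypothesis $h$ to an alive hypothesis $g$ minimizing $\sigma(g;h)=|g\triangle h|$. She may choose any minimizer, and she stays at $h$ while it is alive. Equivalently, she maximizes the *score*

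$$|h|-|g\triangle h|=|g\cap h|-|g\setminus h|.$$

The target is always alive and has score 0. Her next hypothesis is therefore either the target or a member of

$$\mathcal S(h)=\{g\in\mathcal H\setminus\{\emptyset\}:\ |g\cap h|\ge |g|/2\}.$$

The alive members of $\mathcal S(h)$, together with the target, form the preferred version space of [3]. We will use the fact that

$$f\subseteq h\ \Longrightarrow\ \mathcal S(f)\subseteq\mathcal S(h).\tag{3.1}$$

### 3.3 Model of the Teacher and the Objective

The teacher is deterministic and knows the teaching problem. A teacher with $r$ *observations* presents up to $r+1$ sequences of examples, called *batches*. It sees the learner's current hypothesis between consecutive batches. The learner still updates after each individual example.

As in [3], the cost of a teacher is the number of examples until the learner reaches $h^*$, in the worst case over all resolutions of ties. Let $\mathrm{cost}_r$ be the optimal cost with $r$ observations. Thus $\mathrm{cost}_0$ and $\mathrm{cost}_\infty$ are the non-adaptive and adaptive optima of [3]. Taking maxima over all teaching problems with $|\mathcal H|\le N$, define

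$$T_r(N)=\max\ \mathrm{cost}_r,\qquad R_r(N)=\max\ \frac{\mathrm{cost}_r}{\mathrm{cost}_\infty}.$$

## 4 The Limits of Adaptivity

We begin with the two teachers of [3], and then turn to the teachers between them.

### 4.1 No Feedback and Full Feedback

**Example 1 (Star).** The class consists of $\emptyset$, the singletons of $[n]$, and $h_0=[n]$, where $n\ge2$.

The first example sends the learner to an arbitrary alive singleton. A teacher who sees which one finishes with a second example. A non-adaptive teacher needs all $n$ points, since the learner may settle on any point it omits.

**Example 2 (Pairs).** The class consists of $\emptyset$ and all two-element subsets of $[n]$, with $h_0=\{1,2\}$.

When one point of the learner's pair is presented, no alive hypothesis has positive score. She may keep the other point and pair it with any unused point. She can do so for $n-2$ examples, so $\mathrm{cost}_\infty\ge n-1$.

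Up to a constant factor, no class of the same size is harder for an adaptive teacher than Pairs.

**Theorem 1.** *For $N\ge4$, we have $T_0(N)=N-2$, $R_0(N)=(N-2)/2$, and*

$$\sqrt{2N}-2\ \le\ T_\infty(N)\ \le\ 12\sqrt N.$$

*The last bound is achieved by a polynomial-time teacher with $O(\log^3N)$ observations.*

The proof is in Appendix B.

### 4.2 Limited Feedback

One observation recovers almost all of this saving. A bounded number of further observations does not recover the rest.

**Theorem 2.**

*(a) There is an absolute constant $\kappa>0$ such that for all $N\ge4$ and $r\ge1$,*

$$\kappa\sqrt{N\log N/r^3}\ \le\ T_r(N)\ \le\ \sqrt{8N\ln N}+1.$$

*(b) For each fixed $r\ge1$ and all large $N$, some teaching problem with at most $N$ hypotheses has*

$$\mathrm{cost}_\infty\le 2r+1\qquad\text{and}\qquad \mathrm{cost}_r=\Omega\big(\sqrt{N\log N}\big).$$

*Hence $T_r(N)$ and $R_r(N)$ are both $\Theta(\sqrt{N\log N})$ for each fixed $r\geq 1$.*

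In particular, guaranteeing $O(\sqrt N)$ examples requires $\Omega((\log N)^{1/3})$ observations.

The proof is in Appendix C. The construction arranges hypotheses in levels, and the learner descends at most one level per batch. If a batch corrects few parts of her hypothesis, she retreats to a subset that the batch misses. If it corrects many parts, she first moves to a hypothesis that the *same batch will later eliminate*. That later example then carries her to a region that the teacher has barely touched.

## 5 Adaptive Teaching Algorithms

We first show that the myopic teacher does not achieve Theorem 1. We then describe a teacher that does, and show that its approximation ratio is close to the best possible.

### 5.1 The Myopic Teacher

The myopic teacher of [3] picks the example that minimizes the size of the next preferred version space.

**Example 3 (Detour).** For $n\ge2$, take disjoint sets $A_1,A_2$ of size $3n+1$ and $V_1,V_2$ of size $3n$, and further points $u_1,\dots,u_{2n},z_1,\dots,z_n$. The class has $N=8n+4$ members:

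- $\emptyset$ and $h_0=A_1\cup A_2\cup\{u_1,\dots,u_{2n}\}$;
- $A_1\cup V_1$, $A_2\cup V_2$, and the singletons of $V_1\cup V_2$;
- the pairs $\{u_{2i-1},z_i\}$ and $\{u_{2i},z_i\}$.

Here $|\mathcal S(h_0)|=2n+3$. An unused $z_i$ eliminates two members of $\mathcal S(h_0)$, and a point of $V_1\cup V_2$ eliminates one. A point of $h_0$ moves the learner to some $A_j\cup V_j$, whose set $\mathcal S$ has $3n+1$ alive members. The myopic teacher therefore begins by presenting all $n$ points $z_i$.

Three examples suffice: a point of $A_1$, a point of $A_2$, and the singleton at which the learner then arrives. The myopic approximation ratio is thus $\Omega(N)$.

### 5.2 A Non-Myopic Teacher

Algorithm 1 drives the learner out of a given family $\mathcal A$ of wrong hypotheses. Like the framework of [3], it uses sub-tasks, but each sub-task names a family to leave rather than a hypothesis to reach. Teaching is the call Leave$(\mathcal H\setminus\{\emptyset\})$.

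> **Algorithm 1:** Leave$(\mathcal A)$
>
> 1. Let $k=|\mathcal A|$. If $k=0$, return.
> 2. While some point lies in more than $\sqrt k/3$ alive members of $\mathcal A$, present it.
> 3. Let $\mathcal A'$ consist of the alive $h\in\mathcal A$ for which $\mathcal S(h)\cap\mathcal A$ has more than $3\sqrt k$ alive members. Call Leave$(\mathcal A')$.
> 4. Observe the learner. If her hypothesis is in $\mathcal A$, apply Lemma 4(b) of Appendix B.

Since the optimum is at least 1, this is a $12\sqrt N$-approximation on every class.

### 5.3 Hardness of Approximation

We assume that the class is given explicitly as a table of labels.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/4)$, it is PSPACE-hard to distinguish $\mathrm{cost}_\infty\le N^{\varepsilon}$ from $\mathrm{cost}_\infty>N^{1/2-\varepsilon}$, where $N=|\mathcal H|$. This holds even for classes of VC dimension at most 3. Consequently, unless NP = PSPACE, no polynomial-time teacher has approximation ratio $N^{1/2-\delta}$ for any fixed $\delta\in(0,1/2)$.*

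The proof is in Appendix D. The theorem shows that the logarithmic guarantee of [3] cannot be extended to all minimal-change learners by any efficient algorithm, unless NP = PSPACE.

## 6 Conclusions

For a learner who changes as few labels as possible, feedback lowers the worst-case teaching cost from linear in the class size to its square root. The first observation provides all but a factor of order $\sqrt{\log N}$ of this saving, and no fixed number of observations removes that factor. The square root also marks the limit of efficient approximation.

Two questions remain open. The number of observations needed to guarantee $O(\sqrt N)$ examples lies between $(\log N)^{1/3}$ and $(\log N)^3$, up to constants, and we have not determined its order. Also, our upper bounds use the Hamming distance, and they do not cover the edge-movement and Manhattan preferences of [3]. It would be useful to characterize the local preferences that admit a sublinear bound on every class.

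## A Structure of the Appendices

Appendix B analyzes Algorithm 1 and proves Theorem 1. Appendix C gives the one-observation teacher and the lower bound construction, which together prove Theorem 2. Appendix D contains the reduction for Theorem 3.

## B Proof of Theorem 1

We first show that a hypothesis with a small preferred version space is easy to handle.

**Lemma 4.** *Suppose the teacher knows that the learner is at $h\ne\emptyset$.*

*(a) A single batch of at most $|\mathcal S(h)|$ examples brings her to the target.*

*(b) Let $h\in\mathcal A\subseteq\mathcal H\setminus\{\emptyset\}$, and let $\mathcal S(h)\cap\mathcal A$ have $s$ alive members. The teacher can bring her to a hypothesis outside $\mathcal A$ with at most $s$ examples and $(1+\log s)^2$ observations.*

**Proof.** (a) For each $g\in\mathcal S(h)$ with $g\not\subseteq h$, present a point of $g\setminus h$. The learner does not move. Then present a point of each remaining member of $\mathcal S(h)$. By (3.1) and induction, her hypothesis remains a subset of $h$. At the end, the only alive subset of $h$ is $\emptyset$.

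(b) The teacher works in phases and stops as soon as it observes the learner outside $\mathcal A$. In a phase starting at $h$, it first eliminates the alive members of $\mathcal S(h)\cap\mathcal A$ that are not subsets of $h$. It uses points outside $h$, so no observation is needed.

Let $\mathcal P$ be the family of alive members of $\mathcal A$ contained in $h$. By (3.1), the learner stays in $\mathcal P$ until she first leaves $\mathcal A$. Call $f\in\mathcal P$ *large* if more than half of the members of $\mathcal P$ are subsets of $f$.

Fix a point $x_g\in g$ for each $g\in\mathcal P$. Every large $f$ contains $x_g$ for more than half of the $g\in\mathcal P$. By averaging, some $x_g$ lies in more than half of the large members still alive. Present such a point, observe the learner, and repeat. After at most $1+\log s$ examples, no large member is alive.

If the learner is still in $\mathcal A$, she is at some $f\in\mathcal P$ that is not large. The next phase starts at $f$, and its family $\mathcal P$ is at most half as big. Hence there are at most $1+\log s$ phases. By (3.1), every example in every phase eliminates an alive member of the original $\mathcal S(h)\cap\mathcal A$. So at most $s$ examples are used. ∎

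**Lemma 5.** *Let $\mathcal A\subseteq\mathcal H\setminus\{\emptyset\}$ have size $k$. Then* Leave$(\mathcal A)$ *ends with the learner outside $\mathcal A$, using at most $12\sqrt k$ examples and $O(\log^3(k+2))$ observations.*

**Proof.** We use induction on $k$. The case $k=0$ is trivial. Step 2 uses at most $3\sqrt k$ examples. After it, every nonempty $g$ satisfies

$$\sum_{h\in\mathcal A\text{ alive}}|g\cap h|\le |g|\sqrt k/3.$$

So $g\in\mathcal S(h)$ for at most $2\sqrt k/3$ alive $h\in\mathcal A$. Counting pairs $(h,g)$ gives $3\sqrt k\,|\mathcal A'|\le 2k\sqrt k/3$, and thus $|\mathcal A'|\le k/4$.

The recursive call uses at most $6\sqrt k$ examples and leaves the learner outside $\mathcal A'$. If she is in $\mathcal A$, Lemma 4(b) applies with $s\le3\sqrt k$. The total is at most $12\sqrt k$ examples. The recursion has logarithmic depth, which gives the bound on observations. ∎

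**Proof of Theorem 1.** If two distinct hypotheses share a point, then $N-2$ examples eliminate all wrong hypotheses. Otherwise any point of $h_0$ sends the learner to the target. Hence $T_0(N)\le N-2$. Since $\mathrm{cost}_\infty=1$ implies $\mathrm{cost}_0=1$, we also get $R_0(N)\le(N-2)/2$. Star with $n=N-2$ attains both bounds.

Pairs with $n=\lfloor\sqrt{2N}\rfloor$ has at most $N$ hypotheses and gives the lower bound on $T_\infty$. Lemma 5 gives the upper bound. Every choice in Algorithm 1 and Lemma 4 can be computed in polynomial time. ∎

## C Proof of Theorem 2

### C.1 One Observation

**Lemma 6.** $T_1(N)\le\sqrt{8N\ln N}+1$.

**Proof.** Let $\tau=\sqrt{2N\ln N}$, and call $h$ *hard* if $|\mathcal S(h)|>\tau$. Choose $g\in\mathcal H\setminus\{\emptyset\}$ uniformly, and then $x\in g$ uniformly. Each hard $h$ contains $x$ with probability at least $\tau/(2N)$.

Hence some point always eliminates at least this fraction of the alive hard hypotheses. After $\lceil\tau\rceil$ greedy choices, fewer than $Ne^{-\tau^2/(2N)}=1$ remain. Now observe the learner and apply Lemma 4(a). The total cost is at most $2\tau+1$. ∎

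### C.2 The Hypothesis Class

Fix integers $r\ge1$, $L\ge3$ and $C\ge4$. A *retreat system* consists of sizes $L\le u_1<\dots<u_{r+1}=m$ and families $\mathcal U_j$ of $u_j$-subsets of $[m]$, with $\mathcal U_{r+1}=\{[m]\}$, such that:

> **(R)** For all $j\le r$, $U\in\mathcal U_{j+1}$ and $I\subseteq[m]$ with $|I|\le L$, some member of $\mathcal U_j$ is contained in $U\setminus I$.

Applying (R) repeatedly shows that, for every $j\le r$, any set of at most $L$ indices is avoided by some member of $\mathcal U_j$.

Given a retreat system, put $p_0=1$, $b_1=C$, and

$$p_j=u_jb_j,\qquad d_j=2p_j|\mathcal U_j|,\qquad b_{j+1}=d_j+p_j.$$

The $p_j$ are strictly increasing, and $b_{j+1}\ge3b_j$.

**Points** The domain is divided into $C$ disjoint *clusters*. For each $i\in[m]$, cluster $c$ contains a chain of *blocks*

$$B_1(c,i)\subset\dots\subset B_r(c,i),\qquad |B_j(c,i)|=b_j.$$

It also contains a *key* $Y_j(c,U,i)$ of size $2p_j$ for each $j\le r$, $U\in\mathcal U_j$ and $i\in[m]$. The sets $B_r(c,i)$ and the keys are all pairwise disjoint. The *bundle* $D_j(c,i)=\bigcup_{U\in\mathcal U_j}Y_j(c,U,i)$ has size $d_j$.

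**Hypotheses** Besides $\emptyset$, the class contains the following sets.

- *Singletons* $\{x\}$, for every $x$ in a block $B_1(c,i)$.
- *Cores* $P_j(c,U)=\bigcup_{i\in U}B_j(c,i)$, for $1\le j\le r$ and $U\in\mathcal U_j$. These have size $p_j$.
- *Keyed cores* $Q_j(c,U,i)=P_j(c,U)\cup Y_j(c,U,i)$, for every core and every $i\in[m]$.
- *Bridges* $G_j(c,i,c')=B_j(c,i)\cup D_{j-1}(c',i)$, for $2\le j\le r$, $i\in[m]$ and $c\ne c'$.
- The initial hypothesis $h_0$, which is the union of all keys $Y_r(c,U,i)$.

The subscript $j$ is the *level*. Cores and keyed cores are together called *nodes*. There are $mC^2$ singletons and at most $(r-1)mC^2$ bridges. The $\mathcal U_j$ are disjoint families of subsets of $[m]$, so

$$|\mathcal H|\le 2+rmC^2+C(m+1)2^m.\tag{C.1}$$

Once the learner has moved, $h_0$ has been eliminated, so we omit it from the next lemma.

**Lemma 7.**

*(a) Let $h$ be a node with core $P_j(c,U)$, and consider scores from $h$.*

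1. *A core $P_j(c,U')$ scores $(2|U\cap U'|-u_j)b_j$.*
2. *Singletons, cores of level below $j$, and bridges of level at most $j$ score at most $p_{j-1}$. If $j=1$, equality holds for the singletons inside $h$. If $j\ge2$, it holds for $P_{j-1}(c,U')$ with $U'\subseteq U$ and for $G_j(c,i,c')$ with $i\in U$.*
3. *All remaining hypotheses, except $h$ and $\emptyset$, have negative score.*

*(b) Let $h=G_j(c,i,c')$ be eliminated by $x\in B_j(c,i)$. Every $Q_{j-1}(c',U,i)$ scores $p_{j-1}$. Singletons and bridges of level below $j$ score less. All other alive nonempty hypotheses have negative score.*

**Proof.** (a) Item 1 is immediate. A singleton or lower core scores at most its size, with equality if it is contained in $h$. A bridge of level $k\le j$ has its bundle outside $h$. It scores at most $b_k-d_{k-1}=p_{k-1}$, with equality if its block is contained in $h$. This proves item 2.

For item 3, a core in another cluster is disjoint from $h$. A core of level $k>j$ has at most $u_kb_j\le p_k/3$ points in $h$. A keyed core other than $h$ has its key, which is two thirds of it, outside $h$.

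Finally, consider a bridge of level $k>j$. It has size $2d_{k-1}+p_{k-1}$. Its block and its bundle lie in different clusters, so $h$ meets at most one of them. The intersection has at most $\max(b_j,2p_j)\le d_{k-1}$ points, so the score is negative.

(b) The hypothesis $Q_{j-1}(c',U,i)$ has its key inside $h$ and its core outside $h$, so it scores $p_{j-1}$. Singletons score at most 1. A bridge of level $k<j$ has its bundle outside $h$ and scores at most $p_{k-1}$.

Every other keyed core has its key outside $h$. A core consists of at least three equally large blocks, and $h$ meets at most one of them. A bridge of level $k\ge j$ either has block $B_k(c,i)$, which contains $x$, or has its block outside $h$. In the second case its score is at most $d_{k-1}-b_k<0$. ∎

### C.3 The Lower Bound

**Lemma 8.** *For this class, $\mathrm{cost}_r>CL/3$.*

**Proof.** Suppose a teacher with $r$ observations has cost at most $CL/3$. By truncating its batches, we may assume that it never presents more than $CL/3$ examples in total.

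Assign *height* $r+1$ to $h_0$, height $j$ to nodes of level $j$, and height 0 to singletons. We show that a learner who starts a batch at height $j\ge1$ can finish it at height at least $j-1$. After $r+1$ batches she has then not reached the target, which is a contradiction.

Fix a batch, and let $Z$ be the set of all examples presented up to its end. The set $Z$ is determined when the batch starts. Since the cost is a worst case over ties, we may use $Z$ to resolve them.

*Claim.* For every level $k\le r$, cluster $c$, and set $J$ of $L$ indices, there are $c'\ne c$, $i\in J$ and $U'\in\mathcal U_k$ such that $Z$ misses both $D_k(c',i)$ and $Q_k(c',U',i)$.

To see this, call a cluster $c'$ *crowded* if $Z$ meets $B_r(c',i)$ for more than $L$ indices $i$. At most $C/3$ clusters are crowded. The number of pairs $(c',i)$ with $c'\ne c$ uncrowded and $i\in J$ is therefore at least

$$(2C/3-1)L>CL/3\ge|Z|.$$

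Their bundles are disjoint, so $Z$ misses one of them, say $D_k(c',i)$. Since $c'$ is uncrowded, (R) gives a core $P_k(c',U')$ that $Z$ also misses. This proves the claim.

Suppose the learner starts the batch at $h_0$. If $h_0$ survives, we are done. From $h_0$, the keyed cores of level $r$ all score $p_r$, and every other hypothesis is disjoint from $h_0$. So when $h_0$ is eliminated, the claim lets her move to a keyed core of level $r$ that survives the batch.

Now suppose she starts at a node of level $j$. Whenever she must move and some core of level $j$ is a best choice, let her take it. If this continues through the batch, we are done.

Otherwise, some example $x$ eliminates her node $h$, with core $P_j(c,U)$, and no core of level $j$ is a best choice. By Lemma 7(a), every alive hypothesis then scores at most $p_{j-1}$. So she may move to any alive hypothesis with exactly this score. Also $x\in P_j(c,U)$, since otherwise that core would be alive with score $p_j$. Let

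$$I=\{i\in U:\ Z\cap B_j(c,i)\ne\emptyset\}.$$

There are three cases.

**C-1: $j=1$.** The core has $u_1C\ge LC>|Z|$ points. She moves to a singleton inside it that $Z$ misses.

**C-2: $j\ge2$ and $|I|\le L$.** By (R), some $U'\in\mathcal U_{j-1}$ lies in $U\setminus I$. She moves to $P_{j-1}(c,U')$, which $Z$ misses.

**C-3: $j\ge2$ and $|I|>L$.** Choose $J\subseteq I$ of size $L$, omitting the index of the block that contains $x$. Apply the claim with $k=j-1$ to obtain $c'$, $i$ and $U'$.

The bridge $G_j(c,i,c')$ is alive just after $x$. Indeed, $Z$ misses its bundle, $x$ misses its block, and all earlier examples miss its block because that block lies in $h$. The bridge scores $p_{j-1}$, and she moves to it.

Since $i\in I$, a later example of this batch lies in $B_j(c,i)$. The first such example eliminates the bridge. By Lemma 7(b), she may then move to $Q_{j-1}(c',U',i)$, which $Z$ misses.

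In each case she ends the batch at height $j-1$. ∎

For part (b) of the theorem, we need a retreat system that prevents moves between cores of the same level.

**Lemma 9.** *There is a retreat system with $u_j=16r^2\,17^{j-1}L$ in which distinct members of each $\mathcal U_j$ share fewer than $u_j/2$ indices.*

**Proof.** Construct $\mathcal U_r,\dots,\mathcal U_1$ in that order. For each $U\in\mathcal U_{j+1}$ and each $L$-subset $I$ of $[m]$, add one $u_j$-subset of $U\setminus I$ to $\mathcal U_j$. This ensures (R). The number of sets added at any level is at most

$$\binom mL^{r}\le\big(16e\,r^2\,17^r\big)^{rL}<2^{16r^2L}\le2^{u_j}.$$

We have $|U\setminus I|\ge16u_j$. A uniformly random $u_j$-subset of $U\setminus I$ therefore contains any given $u_j/2$ indices with probability at most $16^{-u_j/2}$. So it shares at least $u_j/2$ indices with a given earlier member of $\mathcal U_j$ with probability at most $2^{u_j}16^{-u_j/2}=2^{-u_j}$. By a union bound, a suitable set exists at every step. ∎

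**Proof of Theorem 2.** The upper bound follows from Lemma 6, since $T_r\le T_1$.

For the lower bounds, consider a retreat system with $m\le\frac14\log N$, and set $C=\lfloor\sqrt{N/(2rm)}\rfloor$. Note that $r\le m$. When $N$ exceeds an absolute constant, $C\ge4$ and (C.1) is at most $N$. Lemma 8 then gives

$$\mathrm{cost}_r=\Omega\Big(L\sqrt{N/(rm)}\Big).\tag{C.2}$$

(a) Suppose $r\le(\log N)^{1/3}$ and $N$ is large. Take $L=\lfloor\log N/(4r+4)\rfloor$ and $u_j=jL$, and let $\mathcal U_j$ contain all $u_j$-subsets of $[m]$. This is a retreat system, and (C.2) becomes $\Omega(\sqrt{N\log N/r^3})$. For larger $r$, use $T_r\ge T_\infty$ and Theorem 1. Bounded values of $N$ are absorbed into $\kappa$.

(b) Use the system of Lemma 9, with the largest $L$ for which $m\le\frac14\log N$. For fixed $r$, both $L$ and $m$ are $\Theta(\log N)$. So (C.2) becomes $\Omega(\sqrt{N\log N})$.

The adaptive teacher always presents a point of the current hypothesis. At a node it picks a point of the core, and at a bridge it picks a point of the block. Rank the hypotheses as follows.

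| Hypothesis | $\emptyset$ | singleton | bridge of level $j$ | node of level $j$ | $h_0$ |
|---|---|---|---|---|---|
| Rank | $0$ | $1$ | $2j-1$ | $2j$ | $2r+1$ |

By Lemma 9, the scores in item 1 of Lemma 7(a) are negative whenever $U'\ne U$. The learner never chooses a negative score. So Lemma 7 shows that every move from a node or bridge lowers the rank. The move from $h_0$ also lowers it, and eliminating her singleton sends the learner to $\emptyset$. Hence $\mathrm{cost}_\infty\le2r+1$.

The final assertion follows because $R_r\le T_r$. ∎

## D Proof of Theorem 3

Let $\Phi$ be a fully quantified Boolean formula in conjunctive normal form, with $s$ clauses and variables $y_1,\dots,y_n$ quantified in that order. Let $K$ be a positive integer.

**Points** The domain is a disjoint union of sets called *vertices*. The weight $w(v)$ of a vertex is its size. Every hypothesis will be a union of vertices, so an example simply *deletes* the vertex containing it. There are three groups of vertices.

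- *Position vertices* lie in layers $0,\dots,n+1$, and those in layer $i$ have weight $n+4-i$. Layer 0 is a single vertex $a$. For $1\le i\le n$, layer $i$ has one vertex for each value of $y_i$ if $y_i$ is existential, and $K+1$ vertices for each value if it is universal. Layer $n+1$ has $K+1$ vertices for each clause.
- There is a *literal vertex* $v_\lambda$ for each literal $\lambda$, and an *exit* $e$. All have weight 1.
- There are $K+2$ *trap vertices* of each weight $1,\dots,n+4$.

**Hypotheses** Besides $\emptyset$ and $\{e\}$, the class contains the following unions of vertices.

- *Steps* $\{b,b'\}$, for $b,b'$ in consecutive layers.
- *Guards* $\{b,v_\lambda\}$, where $b$ is in a layer $i\in[n]$ and $\lambda$ is the literal of $y_i$ that the value of $b$ makes false.
- *Certificates* $\{b,v_\lambda,e\}$, where $b$ is in layer $n+1$ and $\lambda$ occurs in its clause.
- *Trap pairs* $\{b,t\}$, where $t$ is a trap vertex and $b\notin\{t,e\}$ is any vertex of the same weight.

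The initial hypothesis is a trap pair containing $a$. Every hypothesis has at most three vertices, so the VC dimension is at most 3.

Suppose the learner is at a pair $\{p,b\}$ and $p$ is deleted. Call $b$ the *pivot*. Alive nonempty hypotheses not containing $b$ have negative score, and an alive pair $\{b,b'\}$ scores $w(b)-w(b')$. Trap pairs containing $b$ thus score 0. The only possible positive scores are these:

- If $b$ is in a layer $i\le n$, the steps to layer $i+1$ score 1. If also $i\ge1$, the guard of $b$ scores at least 3.
- If $b$ is in layer $n+1$, its certificates score 1.

**Lemma 10.** *If $\Phi$ is true, then $\mathrm{cost}_\infty\le3n+6$.*

**Proof.** The teacher follows a winning strategy for the existential player. Suppose the learner is at $\{p,b\}$, where $b$ is the last position vertex she reached and lies in layer $i\le n$. Initially $b=a$. The teacher does the following.

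1. If $i\ge1$, it deletes the literal vertex in the guard of $b$.
2. If $i<n$ and $y_{i+1}$ is existential, it deletes the vertex for the value that the strategy rejects.
3. It deletes $p$.

Only the last deletion moves the learner, and it moves her to a step from $b$ into layer $i+1$. After at most $3(n+1)$ examples she reaches a clause vertex $b$. The values she visited satisfy every clause, and the only deleted literal vertices belong to false literals. So $b$ has an alive certificate.

Deleting the other vertex of her pair moves her to a certificate $\{b,v_\lambda,e\}$. The teacher next deletes $b$. Alive guards and certificates now have negative score, and $\{e\}$ is the only alive hypothesis with positive score. She moves there, and deleting $e$ finishes the teaching. ∎

**Lemma 11.** *If $\Phi$ is false, then $\mathrm{cost}_\infty>K$.*

**Proof.** We resolve ties so that the learner is at a pair throughout the first $K$ examples. We maintain the following invariant for each position vertex $b$ in her pair.

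- If $b$ is in a layer $i\le n$, it carries an assignment to $y_1,\dots,y_i$ under which the remaining quantified formula is false. For $i\ge1$, this assignment gives $y_i$ the value of $b$. The vertices of all literals made false by its values of $y_1,\dots,y_{i-1}$ have been deleted.
- If $b$ is in layer $n+1$, all literal vertices of its clause have been deleted.

Initially $a$ carries the empty assignment. Further deletions cannot spoil the invariant. Consider a move with pivot $b$.

**C-1: $b$ has an alive guard.** She moves to it. No new position vertex enters her pair.

**C-2: $b$ is in a layer $i\le n$, it has no alive guard, and some vertex of layer $i+1$ is undeleted.** If $i\ge1$, the literal vertex in the guard of $b$ has been deleted, because $b$ has not. So the vertices of all literals made false by the assignment of $b$ have been deleted. She takes a step into layer $i+1$ as follows.

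- If the next variable is existential, both values leave the formula false, and she takes any available step.
- If it is universal, she steps to a vertex whose value leaves the formula false.
- If $i=n$, she steps to a vertex of a falsified clause.

In the last two situations, one of the $K+1$ suitable vertices is undeleted. If the new vertex is in a layer at most $n$, it receives the extended assignment. The invariant holds in every situation.

**C-3: otherwise.** No alive hypothesis has positive score. For a clause vertex $b$, this follows from the invariant. Among the $K+2$ trap vertices of weight $w(b)$, some $t\ne b$ is undeleted. She moves to $\{b,t\}$, which has the maximum score 0. ∎

**Proof of Theorem 3.** Let $q=n+s$ and $K=q^{\lceil1/\varepsilon\rceil}$. The class can be written down in polynomial time, and its size satisfies

$$K^2/2\le N=O(q^2K^2).$$

Hence $N^\varepsilon\ge q^2/2$ and $N^{1/2-\varepsilon}=O(K/q)$. For large $q$, this gives $3n+6\le N^\varepsilon$ and $K\ge N^{1/2-\varepsilon}$. Lemmas 10 and 11 now prove the first assertion.

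Suppose a polynomial-time teacher has approximation ratio $N^{1/2-\delta}$, and take $\varepsilon=\delta/2$. Then $\Phi$ is false exactly when some run of this teacher has not reached the target after $\lfloor N^{1/2-\varepsilon}\rfloor$ examples. Such a run can be guessed and checked in polynomial time. A PSPACE-complete problem therefore lies in NP. ∎
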